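# Forster Transforms in Strongly Polynomial Time with Optimal Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Forster transform is a linear map that puts $n$ points of $\mathbb R^d$ in radial isotropic position. Diakonikolas, Tzamos and Kane computed an $\epsilon$-approximate one with $\mathrm{poly}(n,d,1/\epsilon)$ arithmetic operations, whatever the bit complexity of the points. Dadush and Ramachandran improved this to $\mathrm{poly}(n,d)\cdot\log(1/\epsilon)$. We give a deterministic algorithm that uses $\tilde O(n^5d^2)+O(n^3\log\log(1/\epsilon))$ operations on numbers of polynomial size, for arbitrary marginals, and we prove that the dependence on $\epsilon$ is optimal. We also treat *exact* Forster transforms. If roots can be taken to within a factor of two, then $\tilde O(n^5d^2)$ operations decide whether an exact transform exists and, if so, find a point from which Newton's method converges to it quadratically. Without an extra operation of this kind, no bound in $n$ and $d$ alone is possible.

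## 1 Introduction

### 1.1 Forster Transforms and Their Computation

Radial isotropic position is a normal form for point sets. It is used in functional analysis [Bar98], communication complexity [For02], subspace recovery [HM13] and halfspace learning [DTK23]. Write $f_A(x)=Ax/\|Ax\|_2$.

**Definition 1.1 (Forster Transform).** Let $X=(x_1,\dots,x_n)$ be nonzero points of $\mathbb R^d$, and let $c\in\mathbb R^n_{>0}$ be *marginals* with $\sum_ic_i=d$. An invertible matrix $A$ is an *$\epsilon$-approximate Forster transform* of $(X,c)$ if
$$(1-\epsilon)I\preceq\sum_i c_i\,f_A(x_i)f_A(x_i)^\top\preceq(1+\epsilon)I .$$
It is *exact* if this holds with $\epsilon=0$.

The case $c_i=d/n$ is the definition in [DTK23].

**Existence.** Call a subspace $W$ *heavy* if $\sum_{x_i\in W}c_i>\dim W$. Approximate transforms exist for every $\epsilon>0$ if and only if no subspace is heavy ([Bar98]; see [DR24, Theorem 1.2]). An exact transform may fail to exist even then.

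**The Computational Model.** We count additions, subtractions, multiplications, divisions, comparisons and floors of rational numbers. The entries of $X$ and $c$ are given as quotients of $b$-bit integers. A strongly polynomial algorithm has an operation count independent of $b$ and keeps all numbers of polynomial size. As in [DTK23, DR24], floors serve only to round intermediate results.

**Known Algorithms.** The main theorem of [DTK23] is a randomized algorithm for uniform marginals with $\mathrm{poly}(n,d,1/\epsilon)$ operations. The best strongly polynomial bound that we know in the literature is due to Dadush and Ramachandran [DR24]. Their algorithm is deterministic and allows any marginals. It makes $O(n^3\log(n/\epsilon))$ iterations, each of which computes and sorts $n$ leverage scores. It outputs weights on the points, which describe $A$ implicitly.

**The Price of Accuracy.** The bound of [DR24] charges a polynomial for every digit of accuracy. Newton's method doubles the number of digits in each step, but its usual analysis needs a starting point whose quality depends on a condition number, and hence on $b$. This suggests the following question.

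> *What is the true dependence on $\epsilon$ of strongly polynomial Forster algorithms, and can such an algorithm locate the exact transform?*

### 1.2 Our Results

Throughout, $n\ge2$ and $0<\epsilon\le1/4$. Logarithms written $\log$ are binary, and $\tilde O$ hides powers of $\log n$ only.

**Theorem 1.2 (Approximate Forster Transforms).** *There is a deterministic algorithm that, given $(X,c,\epsilon)$, returns an $\epsilon$-approximate Forster transform or a heavy subspace. It performs*
$$O\Big(n^4(d^2+\log n)\cdot\min\{n\log n,\ \log(n/\epsilon)\}\;+\;n^3\log\log(1/\epsilon)\Big)$$
*operations on numbers of $\mathrm{poly}(n,b,\log(1/\epsilon))$ bits. For real inputs, the same operation bound holds without floors.*

The bound is at most $\tilde O(n^5d^2)+O(n^3\log\log(1/\epsilon))$. It is never asymptotically larger than that of [DR24], and its dependence on $\epsilon$ is exponentially smaller. The algorithm outputs both the weights and the matrix $A$.

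An approximate transform can be far from every exact one. If the data nearly split as a direct sum, the summands can be rescaled against each other with little effect on the error. Our second result approximates the exact transform itself. It uses one more operation: the *coarse $\ell$-th root* of $a>0$ is the least power of two that is at least $a^{1/\ell}$. On binary data, this is little more than reading a bit length.

**Theorem 1.3 (Exact Forster Transforms).** *There is a deterministic algorithm that decides whether $(X,c)$ has an exact Forster transform, using $\tilde O(n^5d^2)$ operations and $O(n^2)$ coarse roots on numbers of $\mathrm{poly}(n,b)$ bits. If one exists, the algorithm returns a starting point $z^{(0)}$ for a Newton iteration, with $O(n^3)$ operations per step, such that:*

1. *The iterates satisfy $\|\ln z^{(k)}-\ln z^*\|_\infty\le2^{-2^k}$ for all $k\ge0$, where $(\sum_iz_i^*x_ix_i^\top)^{-1/2}$ is an exact Forster transform.*
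2. *For any $\epsilon$, a further $O(n^3\log\log(1/\epsilon))$ operations and $d$ coarse roots, on numbers of $\mathrm{poly}(n,b,\log(1/\epsilon))$ bits, produce $A=(I+E)A^*$ with $A^*$ exact and $\|E\|_2\le\epsilon$.*

*All the coarse roots can be replaced by $O(n^2\log(nb))$ ordinary operations.*

The last theorem shows that neither the $\log\log(1/\epsilon)$ term nor the use of roots can be dropped.

**Theorem 1.4 (Lower Bounds).** *The following hold already for $d=3$, $n=6$ and uniform marginals.*

1. *Computing an $\epsilon$-approximate Forster transform of real data takes $\Omega(\log\log(1/\epsilon))$ operations from $+,-,\times,\div$ and comparison, even with arbitrary real constants.*
2. *The same bound holds for rational data with floors allowed, if the only constants are $0,1$ and $\epsilon=2^{-k}$ is specified by the integer $k$.*
3. *No algorithm with a bounded number of operations, floors included, always outputs $A=(I+E)A^*$ with $A^*$ exact and $\|E\|_2\le1/2$ when an exact transform exists.*

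### 1.3 Our Techniques

We look for weights $z$ under which the leverage scores $\tau(z)$ equal $c$. The Jacobian of $\tau$ with respect to $\ln z$ is the Laplacian of a weighted graph on the points. Its edge weights can be arbitrarily small.

**A Criterion for Quadratic Convergence.** We measure the error of each set of points relative to the weight of the cut that it defines. A Newton step essentially squares the worst such ratio, with no condition number involved. The reason is that a cut weight is the variance of an integer random variable, so it also bounds that variable's mean absolute deviation.

**Building a Forest.** It therefore suffices to find a forest along which the error can be routed, using a small fraction of each edge weight. We lower the error by steps in the style of [LSW00, DR24]. When an edge becomes much heavier than the current error, we add it to the forest and freeze the ratio of the weights of its endpoints. A stability lemma shows that such an edge stays heavy, however far the other weights move later.

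**Skipping Empty Scales.** The error might shrink for a long time before a new heavy edge appears. We predict the scale of the next one from a maximum cycle mean and move there in a single step. Thus only $n+1$ scales are visited. Computing the cycle mean requires a coarse root.

### 1.4 Related Work

**Scaling Algorithms.** Our balancing step and its potential come from Linial, Samorodnitsky and Wigderson [LSW00] and from [DR24]. We apply them to groups of points and give a closed formula for the step length. Shrinking gaps to control bit sizes, and using bases of locally maximal volume [Knu85], also follow [DR24]. Jambulapati, Li and Tian [JLT25] exploit the Laplacian structure in a box-constrained Newton method. Their algorithm is much faster than ours on well-conditioned inputs at moderate accuracy, but its cost grows with the logarithm of a condition number.

**Contraction and Stability.** Contracting edges that dominate the current error is the method of Tardos [Tar85] and Orlin [Orl93] for minimum-cost flows, which Végh [Vég16] extended to separable convex costs. Rescaling by maximum cycle means is standard in max-balancing [SS91]. For general maximum-entropy distributions, Straszak and Vishnoi [SV19] bound total variation distance by roughly the square root of the change in marginals. Lemma 3.3 is a linear bound for determinantal distributions.

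**Numerical Complexity.** Theorem 1.3 provides an approximate zero in the spirit of Smale [Sma86]. Our lower bounds embed a cube root in a Forster instance and then adapt known arguments for square roots and floors [MST89, MST91, BMST97].

### 1.5 Organization

Section 2 fixes notation. Section 3 finds the starting point, and Section 4 analyzes Newton's method. Section 5 bounds bit sizes. Section 6 proves Theorems 1.2 and 1.3, and Section 7 proves Theorem 1.4. Section 8 lists open problems.

## 2 Preliminaries

**Basic Notation.** We view $X$ as a $d\times n$ matrix. We assume it has rank $d$, since otherwise its span is heavy. For $S\subseteq[n]$, let $X_S$ be the corresponding columns and $\mathrm{rk}(S)$ their rank. For a vector $h$, let $h(S)=\sum_{i\in S}h_i$. If $c(S)>\mathrm{rk}(S)$, then $X_S$ spans a heavy subspace.

For weights $z\in\mathbb R^n_{>0}$ and $Z=\mathrm{diag}(z)$, define
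$$Q=XZX^\top,\qquad P=Z^{1/2}X^\top Q^{-1}XZ^{1/2},\qquad \tau_i=P_{ii},\qquad g=\tau-c .$$
Here $P$ is the orthogonal projection onto the row space of $XZ^{1/2}$. Let $L$ be the Laplacian of the graph on $[n]$ with edge weights $w_{ij}=P_{ij}^2$, and let $v(S)=\sum_{i\in S,j\notin S}w_{ij}$. Both $\tau$ and $w$ are rational functions of $z$. We write $g(z)$, $w_{ij}(z)$ and so on when the weights need to be named. Weights with $g(z)=0$ are *exact*.

**Random Bases.** By the Cauchy–Binet formula,
$$p_z(B)=\frac{\det(X_B)^2\,z^B}{\det Q},\qquad z^B=\prod_{i\in B}z_i,$$
is a probability distribution on the bases $B\subseteq[n]$ of $X$. Put $N_S=|B\cap S|$.

**Fact 2.1.**

- **(a)** *The indicator vector of $B\sim p_z$ has mean $\tau$ and covariance $L$. So $N_S$ has mean $\tau(S)$ and variance $v(S)$. If $\ln z$ moves with velocity $h$, then $\dot p_z(B)=p_z(B)\,(h(B)-\mathbf E\,h(B))$ and $\dot\tau=Lh$.*
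- **(b)** $\mathbf E|N_S-\tau(S)|\le2v(S)$.
- **(c)** *If $h_i-h_j\ge\gamma$ for all $i\in S$ and $j\notin S$, then $(Lh)(S)\ge\gamma\,v(S)$. For every $h$, $|(Lh)(S)|\le2\|h\|_\infty v(S)$.*
- **(d)** *If $\|p_z-p_{z'}\|_1\le\xi$, then $\|\tau(z)-\tau(z')\|_1\le d\xi$ and $|w_{ij}(z)-w_{ij}(z')|\le3\xi/2$.*
- **(e)** *If $\|AQA^\top-I\|_2\le\xi<1$, then $A$ is a $((d+1)\xi+\|g\|_1)$-approximate Forster transform. Conversely, if $A$ is $\epsilon$-approximate with $0\le\epsilon<1$, then the weights $z_i=c_i/\|Ax_i\|_2^2$ satisfy $|c_i/\tau_i-1|\le\epsilon$.*
- **(f)** *Let $Y,Y'\in\mathbb R^{d\times n}$ have rank $d$ and row-space projections $P,P'$. If $YY^\top\succeq I$, then $\|P-P'\|_F^2\le2\|Y-Y'\|_F^2$.*

The proof is in Appendix A. By (e), exact transforms exist if and only if exact weights exist.

**Clusters.** Let $\mathcal C$ be a partition of $[n]$, whose parts we call *clusters*. A *$\mathcal C$-rescaling* of $z$ multiplies the weights in each cluster by a common positive factor. Define
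$$\Delta(z,\mathcal C)=\sum_{C\in\mathcal C}|g(C)|,\qquad V(z,\mathcal C)=\sum_{C\in\mathcal C}v(C).$$

**Standard Subroutines.** Linear systems and characteristic polynomials of order $m$ take $O(m^3)$ operations on numbers of polynomial size, by Gaussian elimination and Krylov's method. A coarse $\ell$-th root with value $2^j$ can be found with $O(\log(2\ell)+\log(2+|j|))$ operations, by repeated squaring of $2^{\pm\ell}$ and binary search. From a coarse square root, Heron's iteration reaches relative error $\xi$ in $O(\log\log(1/\xi))$ operations. This multiplies bit sizes by $\mathrm{polylog}(1/\xi)$.

## 3 A Starting Point in Strongly Polynomial Time

This section computes weights with the following property.

**Definition 3.1.** Let $\emptyset\ne R\subseteq[n]$. The weights $z$ are *$\rho$-anchored at $R$* if every nonempty $S\subseteq[n]\setminus R$ satisfies $v(S)>0$ and $|g(S)|\le\rho\,v(S)$.

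### 3.1 Algorithm Pseudocode

Let $K=120n^7$. The algorithm maintains a forest $F$ on $[n]$. The components of $F$ form the partition $\mathcal C$, and each has one distinguished element, its *anchor*.

The routine ROUND is given in Section 5. For now we need only that it is a $\mathcal C$-rescaling that moves $p_z$ by at most $\epsilon/K^3$ in $\ell_1$. For real inputs it does nothing.

**Algorithm 1: START$(X,c,\epsilon)$**

Set $z=\mathbf 1$, $F=\emptyset$ and $\theta=1$. Repeat the following *round*.

1. *Balance.* Apply ROUND. While $\Delta(z,\mathcal C)>\theta/K^2$, apply the step of Lemma 3.4 and then ROUND. If a step finds a heavy subspace, return it.
2. *Merge.* While some $i,j$ in different clusters have $w_{ij}\ge\theta/K$, add the edge $ij$ to $F$ and keep one of the two anchors.
3. If $\theta=\epsilon$, return $z$, $\mathcal C$ and the set $R$ of anchors.
4. Replace $(z,\theta)$ by JUMP$(z,\mathcal C,\epsilon)$.

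For a basis $B$, $i\in B$ and $j\notin B$, let $a_{ij}$ be the coefficient of $x_i$ when $x_j$ is expanded in $X_B$. Put $m_{ij}=a_{ij}^2z_j/z_i$. We call $B$ *good* if all $m_{ij}\le2$.

**Algorithm 2: JUMP$(z,\mathcal C,\epsilon)$**

1. Find a good basis $B$. Set $\delta=\sum_{C}\big|c(C)-|B\cap C|\big|$.
2. For clusters $C\ne D$, give the arc $C\to D$ the weight $\omega_{CD}=\max\{m_{ij}:i\in B\cap C,\ j\in D\setminus B\}$. An empty maximum is $0$.
3. For $\ell\le n$, let $W_\ell$ be the largest product of weights along a closed walk with $\ell$ arcs.
4. Let $\theta'$ be the largest of $\epsilon$, the coarse first root of $\delta$ if $\delta>\epsilon$, and the coarse $\ell$-th roots of those $W_\ell$ that exceed $\epsilon^\ell$.
5. Let $y_C\ge1$ be the largest product of the numbers $\omega/\theta'$ along a walk from $C$, the empty walk included. Multiply the weights in $C$ by $y_C$. Return the new weights and $\theta'$.

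Write $\lambda=\max_\ell W_\ell^{1/\ell}$. Step 4 ensures that
$$\theta'\ge\max\{\delta,\lambda,\epsilon\},\qquad\text{and either }\ \theta'=\epsilon\ \text{ or }\ \theta'<2\max\{\delta,\lambda\}.\tag{1}$$
In particular, no cycle has product above $1$ in Step 5. That step is thus a Bellman–Ford computation with products in place of sums.

### 3.2 Analysis of Algorithm 1

**Proposition 3.2.** *START stops after at most $\min\{n+1,\ 2+\log(1/\epsilon)/\log n\}$ rounds. Each round uses $O(n^4(d^2+\log n)\log n)$ operations and at most $n+1$ coarse roots, all with values in $[\epsilon,1]$. The output is either a heavy subspace or a triple $(z,\mathcal C,R)$ such that:*

1. *$z$ is $\frac1{20n^4}$-anchored at $R$;*
2. *$\Delta(z,\mathcal C)+V(z,\mathcal C)\le\epsilon/4$.*

We first prove the stability lemma, then analyze balancing and jumping, and finally combine the three.

#### 3.2.1 A Stability Lemma

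**Lemma 3.3.** *Let $z'$ be a $\mathcal C$-rescaling of $z$, and let $\nu_C$ be the change in $\tau(C)$ from $z$ to $z'$. There is a continuous path of $\mathcal C$-rescalings from $z$ to $z'$ on which every point $z''$ satisfies $\|p_{z''}-p_z\|_1\le n\|\nu\|_1$.*

*Proof.* Rescaling each cluster $C$ by $e^{u_C}$ gives an exponential family with statistic $(N_C)_{C\in\mathcal C}$. Let $\mathcal V$ be the linear space parallel to the affine hull of the support of this statistic. The component of $u$ orthogonal to $\mathcal V$ does not affect the distribution. On $\mathcal V$, the mean map is a bijection onto the relative interior of the convex hull of the support [Bro86, Theorem 3.6]. Its Jacobian is the covariance, which is positive definite on $\mathcal V$, so its inverse is smooth.

Lift the segment between the two mean vectors to $\mathcal V$, and interpolate the orthogonal component linearly. This gives a smooth path from $z$ to $z'$, parametrized by $[0,1]$. At each time the velocity $h$ of the log-weights is constant on clusters and satisfies $(Lh)(C)=\nu_C$.

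Write $h$ as a constant vector plus $\sum_j\gamma_j\mathbf 1_{S_j}$. Here the $S_j$ are the proper upper level sets of $h$, of which there are at most $n-1$, and the $\gamma_j$ are the gaps between consecutive values. Each $S_j$ is a union of clusters, and $\sum_C\nu_C=0$. So Fact 2.1(c) gives $\gamma_jv(S_j)\le(Lh)(S_j)\le\|\nu\|_1/2$. By Fact 2.1(a) and (b),
$$\|\dot p\|_1=\mathbf E\big|h(B)-\mathbf E\,h(B)\big|\le\sum_j\gamma_j\,\mathbf E|N_{S_j}-\tau(S_j)|\le2\sum_j\gamma_jv(S_j)\le n\|\nu\|_1 .$$
Integrating along the path proves the lemma. ∎

#### 3.2.2 The Balancing Step

Let $\Phi(z)=\sum_{C\in\mathcal C}g(C)^2$.

**Lemma 3.4.** *If $\Phi(z)>0$, then $O(nd^2+n\log n)$ operations find a heavy subspace or a $\mathcal C$-rescaling $z'$ with $\Phi(z')\le(1-\frac1{32n^3})\Phi(z)$.*

*Proof.* Sort the numbers $g(C)$, which sum to zero. Let $S$ be the union of the clusters below the largest gap, and let $\gamma$ be the minimum of that gap and $1$. The gap is at least $\max_C|g(C)|/n$, and $\Phi\le2d^2\le n^3$. Hence $\gamma^2\ge\Phi/n^3$.

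Either all values below the gap are at most $-\gamma/2$, or all values above it are at least $\gamma/2$. In both cases $g(S)\le-\gamma/2$. If $c(S)>\mathrm{rk}(S)$, we have a heavy subspace. Otherwise $\mathrm{rk}(S)-\tau(S)\ge\gamma/2$.

Multiply the weights in $S$ by $1+\beta$, with $\beta>0$. By Fact 2.1(a), no score inside $S$ decreases and no score outside $S$ increases. If $\sigma$ is the increase of $\tau(S)$, then $\Phi(z')\le\Phi(z)-2\gamma\sigma+2\sigma^2$. It is therefore enough to choose $\beta$ with $\gamma/32\le\sigma\le\gamma/2$.

Let $\mu_1,\dots,\mu_d\in[0,1]$ be the eigenvalues of $T=Q^{-1}\sum_{i\in S}z_ix_ix_i^\top$. Exactly $\mathrm{rk}(S)$ of them are nonzero. Since $\mathbf E\,t^{N_S}=\det(I+(t-1)T)$, the variable $N_S$ is distributed as a sum of independent Bernoulli variables with means $\mu_j$. Thus
$$v(S)=\sum_j\mu_j(1-\mu_j),\qquad\sigma=\sum_j\frac{\beta\mu_j(1-\mu_j)}{1+\beta\mu_j}.$$
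As $\beta\to\infty$, $\sigma$ tends to $\mathrm{rk}(S)-\tau(S)\ge\gamma/2$.

*Case I: $v(S)\ge\gamma/16$.* Take $\beta=\gamma/(16v(S))\le1$. Then $\gamma/32\le\sigma\le\gamma/16$.

*Case II: $v(S)<\gamma/16$.* Now $\sum_j\min\{\mu_j,1-\mu_j\}\le2v(S)<\gamma/8\le1/8$. Call $\mu_j$ *large* if $\mu_j\ge1/2$, and *small* otherwise. The number $k$ of large eigenvalues is the integer nearest to $\tau(S)$. They contribute at most $\gamma/8$ to $\sigma$, for every $\beta$. So the sum $s$ of the small eigenvalues is positive.

Compute $\pi=\Pr[N_S>k]$ from the characteristic polynomial of $T$. The event $N_S>k$ needs a success in some small trial, so $\pi\le s$. It occurs when all large trials and exactly one small trial succeed, so $\pi\ge7s/8$. Take $\beta=\gamma/(4\pi)$, which gives $\gamma/4\le\beta s\le2\gamma/7$. The small eigenvalues contribute at least $\beta s/(2+2\beta s)\ge\gamma/16$ and at most $2\gamma/7$. Hence $\gamma/16\le\sigma\le\gamma/8+2\gamma/7<\gamma/2$. ∎

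#### 3.2.3 The Jump

**Finding a good basis.** Start with $T=\emptyset$ and repeatedly add an $i\notin T$ that maximizes $\Pr[i\in B\mid T\subseteq B]$. The maximum is at least $1/n$. These probabilities are diagonal entries of Schur complements of $ZX^\top Q^{-1}X$, a rational matrix with the same principal minors as $P$. We obtain a basis with $p_z(B)\ge n^{-d}$.

By Cramer's rule, $m_{ij}=p_z(B-i+j)/p_z(B)$. So at most $d\log n$ exchanges with $m_{ij}>2$ make $B$ good. The numbers $W_\ell$ come from $n$ matrix products in the $(\max,\times)$ semiring. Apart from the coarse roots, JUMP therefore takes $O(n^4\log n)$ operations.

Now fix $B$ and $\mathcal C$, which also fixes $\delta$. For arbitrary weights $z$, let $U(z)$ be the sum of the $m_{ij}(z)$ with $i$ and $j$ in different clusters.

**Lemma 3.5.** *For all weights $z$:*

- **(a)** $|\Delta(z,\mathcal C)-\delta|\le2U(z)$.
- **(b)** *If $\sum_{i,j}m_{ij}(z)\le n^2-1$, then $U(z)\le n^4\,V(z,\mathcal C)/2$.*

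*Proof.* List the elements of $B$ first, and put $M_{ij}=a_{ij}\sqrt{z_j/z_i}$. Then $P$ projects onto the row space of $Y=[\,I\mid M\,]$, and $I-P$ projects onto the row space of $Y_\perp=[\,-M^\top\mid I\,]$. Let $D_C=\mathrm{diag}(\mathbf 1_C)$.

(a) Obtain $Y_0$ from $Y$ by zeroing the entries that join different clusters, and let $P_0$ be its row-space projection. Then $P_0$ commutes with $D_C$, and $\mathrm{tr}(D_CP_0)=|B\cap C|$. Therefore
$$\tau(C)-|B\cap C|=\mathrm{tr}\big(D_C(I-P_0)P\big)-\mathrm{tr}\big(D_CP_0(I-P)\big).$$
Both traces are nonnegative, because $D_C(I-P_0)$ and $D_CP_0$ are orthogonal projections. Summing over $C$ and using Fact 2.1(f),
$$\sum_C\big|\tau(C)-|B\cap C|\big|\le2d-2\,\mathrm{tr}(P_0P)=\|P-P_0\|_F^2\le2U .$$
The triangle inequality gives (a).

(b) We have
$$v(C)=\|(I-P)D_CP\|_F^2=\big\|(Y_\perp Y_\perp^\top)^{-1/2}\,Y_\perp D_CY^\top\,(YY^\top)^{-1/2}\big\|_F^2 .$$
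Both Gram matrices have eigenvalues at most $1+\|M\|_F^2\le n^2$. The $(j,i)$ entry of $Y_\perp D_CY^\top$ is $M_{ij}(\mathbf 1_C(j)-\mathbf 1_C(i))$. Summing over $C$ gives $V\ge2U/n^4$. ∎

**Lemma 3.6.** *Suppose JUMP is called on $(z,\mathcal C)$ in a round with $\epsilon<\theta\le1$, and returns $(z^+,\theta')$. Then:*

1. $\theta'\le\max\{\epsilon,\theta/n\}$.
2. $\Delta(z^+,\mathcal C)\le n^2\theta'$.
3. *If $\theta'>\epsilon$, then every $\mathcal C$-rescaling $z'$ of $z$ with $\Delta(z',\mathcal C)\le\theta'/K^2$ has $w_{ij}(z')\ge\theta'/K$ for some $i,j$ in different clusters.*

*Proof.* We omit $\mathcal C$ from the notation. Merging clusters does not increase $\Delta$, so $\Delta(z)\le\theta/K^2$. After the merge step, $V(z)\le n^2\theta/K$. Since $B$ is good, $\sum m_{ij}(z)\le2d(n-d)\le n^2/2$.

(1) Lemma 3.5 gives $\lambda\le U(z)\le n^6\theta/(2K)$ and $\delta\le\Delta(z)+2U(z)\le2n^6\theta/K$. Now apply equation (1).

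(2) By construction, $y_C\ge y_D\,\omega_{CD}/\theta'$. So every $m_{ij}(z^+)$ joining different clusters is at most $\theta'$, and $U(z^+)\le n^2\theta'/4$. Hence $\Delta(z^+)\le\delta+n^2\theta'/2\le n^2\theta'$.

(3) Suppose not, so that $V(z')\le n^2\theta'/K$. We first show that Lemma 3.5(b) applies at $z'$. Take the path from $z$ to $z'$ given by Lemma 3.3. Since $\|\nu\|_1\le\Delta(z)+\Delta(z')\le2\theta/K^2$, Fact 2.1(d) shows that along the path
$$V\le n^2\theta/K+3n^3\theta/K^2\le2n^2/K .$$
The $m_{ij}$ within clusters are constant on the path. At any point of it with $U\le1$, we thus have $\sum m_{ij}\le n^2/2+1\le n^2-1$, and Lemma 3.5(b) improves the bound to $U\le n^6/K<1$. As $U(z)<1$ and $U$ is continuous, $U$ never reaches $1$.

So Lemma 3.5(b) applies at $z'$ and gives $U(z')\le n^6\theta'/(2K)$. A $\mathcal C$-rescaling preserves products along closed walks, whence $\lambda\le U(z')$. Also $\delta\le\Delta(z')+2U(z')\le2n^6\theta'/K$. By equation (1), $\theta'<4n^6\theta'/K<\theta'$, a contradiction. ∎

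#### 3.2.4 Proof of Proposition 3.2

**Number of operations.** By Lemma 3.6(3), every round other than the first and the last adds an edge to $F$. Together with Lemma 3.6(1), this bounds the number of rounds and the values of the coarse roots.

Each round begins with $\Delta\le n^2\theta$. In the first round this holds because $\Delta\le2d$, and later it is Lemma 3.6(2). As long as $\Delta>\theta/K^2$, we have $\sqrt\Phi>\theta/(nK^2)\ge\epsilon/(nK^2)$. A balancing step multiplies $\sqrt\Phi$ by at most $1-1/(64n^3)$. By Fact 2.1(d), ROUND adds at most $n\epsilon/K^3$ to it. Since $K\ge128n^5$, the two together multiply $\sqrt\Phi$ by at most $1-1/(128n^3)$. A round therefore has $O(n^3\log n)$ steps, which gives the stated cost.

**Property 2.** The last round has $\theta=\epsilon$, so $\Delta+V\le\epsilon/K^2+n^2\epsilon/K\le\epsilon/4$.

**Property 1.** Let $\theta_t$ and $\mathcal C_t$ be the scale and the partition at the start of round $t$, and let $z^{[t]}$ be the weights after its balancing phase. Then $z^{[t+1]}$ is a $\mathcal C_{t+1}$-rescaling of $z^{[t]}$, and both have $\Delta(\cdot,\mathcal C_{t+1})\le\theta_t/K^2$. By Lemma 3.3, their distributions are within $2n\theta_t/K^2$. The scales decrease and at most $n$ rounds follow round $t$, so the output $z$ satisfies
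$$\|p_z-p_{z^{[t]}}\|_1\le2n^2\theta_t/K^2 .\tag{2}$$

Let $e$ be an edge of the final forest, added in round $t$. Deleting $e$ splits its tree in two. Let $S_e$ be the part without the anchor. The clusters of $\mathcal C_t$ are connected by edges older than $e$, so $S_e$ is a union of them. By (2) and Fact 2.1(d), at the output
$$w_e\ge\frac{\theta_t}K-\frac{3n^2\theta_t}{K^2}\ge\frac{\theta_t}{2K},\qquad|g(S_e)|\le\frac{\theta_t}{K^2}+\frac{2n^3\theta_t}{K^2}\le\frac{6n^3}K\,w_e=\frac{w_e}{20n^4}.$$

Now let $S$ be a nonempty set containing no anchor. Some edge of $F$ leaves $S$, so $v(S)>0$. Telescoping along the paths from the anchors gives $\mathbf 1_S=\sum_e\pm\mathbf 1_{S_e}$, where $e$ ranges over the edges of $F$ leaving $S$. Hence $|g(S)|\le\sum_ew_e/(20n^4)\le v(S)/(20n^4)$. ∎

## 4 Quadratic Convergence without a Condition Number

Let $\rho_k=2^{-2^k}/(10n^4)$. Thus $\rho_0=1/(20n^4)$ and $\rho_{k+1}=10n^4\rho_k^2$. Put $J=[n]\setminus R$.

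**Algorithm 3: Newton step from $z^{(k)}$ to $z^{(k+1)}$**

1. Compute $L$ and $g$ at $z^{(k)}$. Solve $(Lh)_i=-g_i$ for $i\in J$, with $h_i=0$ for $i\in R$.
2. Round each $h_i$ down to a multiple $\tilde h_i$ of $\rho_k^2$. For real inputs, take $\tilde h=h$.
3. Set $z_i^{(k+1)}=z_i^{(k)}(1+\tilde h_i)$.

**Proposition 4.1.** *Suppose $z^{(0)}$ is $\rho_0$-anchored at $R$, and $R$ has one element in each cluster of $\mathcal C$. Then:*

1. *Each $z^{(k)}$ is well defined and $\rho_k$-anchored at $R$.*
2. *The iterates converge to a positive vector $z^{(\infty)}$, and $\|\ln z^{(k)}-\ln z^{(\infty)}\|_\infty\le2^{-2^k}$.*
3. *For all $k\le\infty$ and all bases $B$, we have $1/2\le p_{z^{(k)}}(B)/p_{z^{(0)}}(B)\le3/2$.*
4. $\|g(z^{(k)})\|_1\le\Delta(z^{(0)},\mathcal C)+V(z^{(0)},\mathcal C)+2^{-2^k}$.

*Proof.* (1) We use induction. Write $\rho=\rho_k$. Unprimed quantities refer to $z^{(k)}$, and primed ones to $z^{(k+1)}$.

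*Size of the step.* Since $v(S)>0$ for all nonempty $S\subseteq J$, every component of the weighted graph meets $R$. The linear system thus has a unique solution. Let $\alpha<\alpha'$ be consecutive values taken by $h$. As $0$ is one of the values, either $\alpha\ge0$ or $\alpha'\le0$. In the first case $S=\{i:h_i\ge\alpha'\}$ lies in $J$, and Fact 2.1(c) gives
$$(\alpha'-\alpha)\,v(S)\le(Lh)(S)=-g(S)\le\rho\,v(S).$$
The second case follows by applying this to $-h$. So $\|h\|_\infty\le(n-1)\rho$ and $\|\tilde h\|_\infty\le n\rho$.

*The new distribution.* Put $\eta=n^2\rho\le1/80$. For a basis $B$, let $H=\tilde h(B)$ and $\Pi=\prod_{i\in B}(1+\tilde h_i)$. Then $|H|\le\eta$ and $|\Pi-1-H|\le e^\eta-1-\eta\le\eta^2$. Let $\kappa=\mathbf E\,\Pi$, so that $|\kappa-1|\le1.1\eta$. The new distribution has density $\varphi=\Pi/\kappa$ with respect to the old one. For every $B$,
$$\varphi\ge0.9,\qquad\Big|\varphi-H-\frac1\kappa\Big|\le\frac{|H|\,|1-\kappa|+\eta^2}{\kappa}\le3\eta^2 .$$

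*The new error.* Fix a nonempty $S\subseteq J$ and let $\bar N=N_S-\tau(S)$. We have
$$g'(S)=g(S)+\mathbf E[\bar N\varphi],\qquad g(S)=-(Lh)(S),\qquad\mathbf E[\bar NH]=(L\tilde h)(S).$$
Since $\mathbf E\bar N=0$, these combine to
$$g'(S)=\mathbf E\big[\bar N\,(\varphi-H-1/\kappa)\big]+\big(L(\tilde h-h)\big)(S).$$
By Fact 2.1(b) and (c), $|g'(S)|\le(6\eta^2+2\rho^2)\,v(S)\le7n^4\rho^2\,v(S)$. On the other hand, $v'(S)=\min_t\mathbf E[\varphi\,(N_S-t)^2]\ge0.9\,v(S)>0$. So $z^{(k+1)}$ is $10n^4\rho^2$-anchored.

(2) Step $j$ moves $\ln z$ by at most $1.1n\rho_j$ in $\ell_\infty$, and $\rho_{j+1}\le\rho_j/2$. The total movement from step $k$ onward is at most $2.2n\rho_k\le2^{-2^k}$.

(3) The total movement from $z^{(0)}$ is at most $0.11/n^3$. So the logarithm of each probability changes by at most $0.22d/n^3<0.1$.

(4) By (3) and Fact 2.1(b), $\tau(C)$ differs from its initial value by at most $\frac12\mathbf E|N_C-\tau(C)|\le v(C)$, both evaluated at $z^{(0)}$. Hence $\Delta(z^{(k)},\mathcal C)\le\Delta(z^{(0)},\mathcal C)+V(z^{(0)},\mathcal C)$. The anchor $r$ of $C$ has $g_r=g(C)-g(C\setminus\{r\})$, so $\|g\|_1\le\Delta+2\sum_{i\in J}|g_i|$. Finally, $|g_i|\le\rho_kv(\{i\})\le\rho_k/4$ for $i\in J$. ∎

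A step takes $O(n^3)$ operations, and step $k$ adds $O(2^k+\log n)$ bits to each weight.

## 5 Weight Rounding

It remains to keep the numbers in START small. Multiplying $X$ by the product of its denominators changes neither $p_z$ nor $f_A$, so we assume that $X$ is integral. Let $\chi=\det(XX^\top)=\sum_B\det(X_B)^2$.

Sort the weights in decreasing order, and let $\Gamma>1$. A nonempty proper prefix $S$ is *$\Gamma$-separated* if $\min_{i\in S}z_i\ge\Gamma\max_{j\notin S}z_j$. To *compress $z$ at $\Gamma$* is to lower to $\Gamma$ every ratio of consecutive weights that exceeds $\Gamma$, keeping the other consecutive ratios.

**Lemma 5.1.** *Let $\mathcal E$ be the event that $N_S=\mathrm{rk}(S)$ for every $\Gamma$-separated prefix $S$. Then $\Pr[\mathcal E]\ge1-\chi/\Gamma$. Compression at $\Gamma$ preserves the distribution conditioned on $\mathcal E$, and moves $p_z$ by at most $4\chi/\Gamma$ in $\ell_1$.*

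*Proof.* Let $B_0$ be the basis chosen greedily in the sorted order. It meets every prefix $S$ in $\mathrm{rk}(S)$ elements. So its $j$-th element comes no later than the $j$-th element of any basis $B$. If $B$ violates $\mathcal E$ at $S$ and $j=\mathrm{rk}(S)$, then the $j$-th element of $B_0$ lies in $S$ and that of $B$ does not. Hence $z^B\le z^{B_0}/\Gamma$. Since $\det Q\ge z^{B_0}$, these bases have total probability at most $\chi/\Gamma$.

Compression keeps the same separated prefixes and multiplies $z^B$ by a common factor for all $B\in\mathcal E$. Both distributions are thus within $2\chi/\Gamma$ of the same conditional distribution. ∎

Set $\Gamma_0=\chi K^4/\epsilon$ and $\Gamma=\Gamma_0^{\,n}$.

**Algorithm 4: ROUND**

1. Compress $z$ at $\Gamma$, and scale all weights so that the smallest equals $\Gamma$.
2. Multiply the weights of each cluster by $\lceil z_r\rceil/z_r$, where $r$ is its anchor.

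**Proposition 5.2.** *Within START, each call to ROUND takes $O(n\log n)$ operations, is a $\mathcal C$-rescaling, and moves $p_z$ by at most $\epsilon/K^3$. All numbers computed by START have $\mathrm{poly}(n,b,\log(1/\epsilon))$ bits, provided $\epsilon$ does.*

*Proof.* When an edge $ij$ enters $F$, it has $w_{ij}\ge\epsilon/K$. If $z_i/z_j>\Gamma$ at that time, some $\Gamma_0$-separated prefix $S$ contains $i$ but not $j$. Lemma 5.1 then gives $w_{ij}\le v(S)\le d^2\chi/\Gamma_0<\epsilon/K$, which is false. By symmetry, $z_i/z_j\in[1/\Gamma,\Gamma]$.

By induction on the calls, this ratio has not changed since. So no edge of $F$ spans a consecutive ratio above $\Gamma$, and compression is a $\mathcal C$-rescaling. Step 2 multiplies each $z^B$ by a factor in $[1,1+2d/\Gamma]$. In total, $p_z$ moves by at most $(4\chi+2d)/\Gamma\le\epsilon/K^3$.

After ROUND, each anchor has an integer weight of at most $\Gamma^n+1$. Merges happen only directly after ROUND. The ratio of $z_i$ to the weight of its anchor changes only when that anchor is replaced. This happens fewer than $n$ times, and each time the ratio is multiplied by a quotient of two such integers. After every call to ROUND, the weights therefore have $O(n^2\log\Gamma)$ bits.

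Between two calls, the algorithm makes either one balancing step, or one merge phase and one jump. These consist of standard linear algebra on $X$, $c$ and the rounded weights, followed by sums, coarse roots and products of $O(n)$ of the results. Each basis exchange is recomputed from $X$ and $z$. All sizes thus remain polynomial. ∎

## 6 Full Algorithm: Proofs of Theorems 1.2 and 1.3

### 6.1 From Weights to a Matrix

The natural choice $A=Q^{-1/2}$ involves square roots of numbers of unbounded magnitude. The next lemma avoids them.

**Lemma 6.1.** *Given $z$ and $0<\xi\le1/(8n^2)$, one can compute a $(\|g(z)\|_1+4n^2\xi)$-approximate Forster transform with $O(n^4\log n+n^2\log\log(1/\xi))$ operations on numbers of polynomial size.*

*Proof.* Find a good basis $B$. Compute $s_{ij}\ge0$ with $|s_{ij}-\sqrt{m_{ij}}|\le\xi$, taking $s_{ij}=0$ if $m_{ij}\le\xi^2$. This needs square roots only of numbers in $[\xi^2,2]$. Consider the constraints
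$$s_{ij}-\xi\le|a_{ij}|\,r_j/r_i\le s_{ij}+\xi\qquad(i\in B,\ j\notin B)$$
on $r\in\mathbb R^n_{>0}$. Each nontrivial one bounds a ratio of two unknowns, and $r_i=\sqrt{z_i}$ satisfies them all. So the multiplicative Bellman–Ford algorithm finds a solution in $O(n^3)$ operations.

Let $z_i'=r_i^2$, $A_0=\mathrm{diag}(r_B)^{-1}X_B^{-1}$ and $Y'=A_0X\,\mathrm{diag}(r)$. With $Y=[\,I\mid M\,]$ as in Lemma 3.5, we have $\|Y-Y'\|_F\le2\xi\sqrt{d(n-d)}\le n\xi$. By Fact 2.1(f), $\|\tau(z')-\tau(z)\|_1\le2n^2\xi$.

Factor $Y'Y'^\top=GDG^\top$, with $G$ unit lower triangular and $D$ diagonal. The entries $D_{ii}$ lie between the extreme eigenvalues of $Y'Y'^\top$, hence in $[1,O(n^2)]$. Compute a diagonal $\Lambda$ with $|\Lambda_{ii}^2D_{ii}-1|\le\xi$, and output $A=\Lambda G^{-1}A_0$. Then $AQ(z')A^\top=\Lambda D\Lambda$, and Fact 2.1(e) finishes the proof. ∎

### 6.2 Proof of Theorem 1.2

Replace $\epsilon$ by the largest number $2^{-2^j}\le\epsilon$, found by repeated squaring. This at most doubles $\log(1/\epsilon)$.

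Run START, computing each coarse root with $O(\log n+\log\log(1/\epsilon))$ operations. If it returns a heavy subspace, we are done. Otherwise, take $\lceil\log\log(4/\epsilon)\rceil$ Newton steps. By Propositions 3.2 and 4.1, the resulting weights have $\|g\|_1\le\epsilon/2$. Apply Lemma 6.1 with $\xi=\epsilon/(8n^2)$.

Adding the costs gives the stated operation bound. The bit bound follows from Proposition 5.2 and the last sentence of Section 4. Floors occur only in ROUND and in Step 2 of Algorithm 3, both of which are omitted for real inputs. ∎

### 6.3 Proof of Theorem 1.3

Let $q$ be the product of the denominators of $c$, and put $\pi_0=\chi^{-1}(2d\chi q)^{-nd}$.

**Lemma 6.2.** *If $z^*$ is exact, then $p_{z^*}(B)\ge\pi_0$ for every basis $B$.*

*Proof.* Let $\Gamma_1=2d\chi q$, and let $S$ be a $\Gamma_1$-separated prefix of $z^*$. Since $\mathbf EN_S=c(S)$, Lemma 5.1 gives $0\le\mathrm{rk}(S)-c(S)\le d\chi/\Gamma_1<1/q$. Hence $c(S)=\mathrm{rk}(S)$, and so $N_S=\mathrm{rk}(S)$ for every basis. Compression at $\Gamma_1$ therefore leaves $p_{z^*}$ unchanged. After compression all weights are within a factor $\Gamma_1^n$ of each other, which gives the bound. ∎

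Run START with $\epsilon_0=\pi_0/(2n)$, using coarse roots as operations. By Propositions 3.2 and 5.2, the cost and the bit sizes are as claimed. If START finds a heavy subspace, there is no exact transform. Otherwise, let $(z^{(0)},\mathcal C,R)$ be its output, and let $\Delta,V$ be evaluated there.

**Claim 6.3.** *An exact transform exists if and only if $\Delta=V=0$. In that case $z^{(\infty)}$ is exact.*

*Proof.* If $\Delta=V=0$, then $z^{(\infty)}$ is exact by Proposition 4.1(4).

Conversely, let $z^*$ be exact. We have $\|g(z^{(\infty)})\|_1\le\epsilon_0/4$. Lemma 3.3, for the partition into singletons, gives $\|p_{z^{(\infty)}}-p_{z^*}\|_1\le\pi_0/8$. By Lemma 6.2 and Proposition 4.1(3), every basis has $p_{z^{(0)}}(B)\ge\pi_0/3$.

If some $N_C$ were not constant, two independent copies of it would differ with probability at least $\pi_0/3$. Then $v(C)\ge\pi_0/6>\epsilon_0/4$, contrary to Proposition 3.2. So $V=0$, and each $\tau(C)$ is an integer. Each $g(C)$ is then a multiple of $1/q$, and $\Delta<1/q$ forces $\Delta=0$. ∎

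This gives the decision procedure. Part 1 follows from Proposition 4.1(2) and Fact 2.1(e), with $z^*=z^{(\infty)}$.

For part 2, take $k=\lceil\log\log(4/\epsilon)\rceil$ and factor $Q(z^{(k)})=GDG^\top$ as in Lemma 6.1. With $d$ coarse square roots and Heron's iteration, find a diagonal $\Lambda$ with $|\ln(\Lambda_{ii}^2D_{ii})|\le\epsilon/4$. Output $A=\Lambda G^{-1}$. The matrix $AQ(z^*)A^\top$ has its eigenvalues in $[e^{-\epsilon/2},e^{\epsilon/2}]$. Let $I+E$ be its positive square root, so that $\|E\|_2\le\epsilon$. Then $A^*=(I+E)^{-1}A$ satisfies $A^*Q(z^*)A^{*\top}=I$, and it is exact by Fact 2.1(e).

Finally, $z^{(k)}$ is within a constant factor of $z^{(0)}$. So every coarse root we used has the form $2^j$ with $|j|\le\mathrm{poly}(n,b)$, and can be simulated with $O(\log(nb))$ operations. ∎

## 7 Lower Bounds: Proof of Theorem 1.4

For $a\ge1$, take all marginals equal to $1/2$ and let
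$$X_a=(e_1,\ e_2,\ e_3,\ e_1+e_2,\ e_2+e_3,\ e_3+ae_1).$$
For a matrix $A$, put $r(A)=\|Ae_2\|_2^2/\|Ae_1\|_2^2$. This takes $O(1)$ operations to compute.

**Lemma 7.1.** *$X_a$ has an exact Forster transform, and every exact transform has $r(A)=a^{2/3}$. Uniformly for $a\in[1,2]$ and small $\epsilon$, every $\epsilon$-approximate transform has $|r(A)^3-a^2|=O(\epsilon)$.*

*Proof.* Let $s=a^{1/3}$ and $z=(1,s^{-2},s^{-4},y,ys^{-2},ys^{-4})$. The map $\mathrm{diag}(1,s,s^2)$ sends the vectors $\sqrt{z_i}\,x_i$ to $e_i$ and $\sqrt y\,(e_i+se_{i+1})$, with indices modulo $3$. Let $G$ have columns $e_i+se_{i+1}$, so that $\det G=1+s^3\ne0$. By cyclic symmetry, $\tau_4=\tau_5=\tau_6$ and
$$\tau_1=\tau_2=\tau_3=\tfrac13\,\mathrm{tr}\,(I+yGG^\top)^{-1}.$$
The right side decreases strictly from $1$ to $0$ as $y$ grows. So one value of $y$, continuous in $a$, gives exact weights $z^*$.

For any weights, $z_1/z_2=p_z(\{1,3,4\})/p_z(\{2,3,4\})$. Given an $\epsilon$-approximate $A$, where now $\epsilon=0$ is allowed, the weights of Fact 2.1(e) have $z_1/z_2=r(A)$ and $\|g\|_1\le3\epsilon$. By Lemma 3.3, $\|p_z-p_{z^*}\|_1\le18\epsilon$. Both claims follow, since $p_{z^*}(\{2,3,4\})$ is bounded away from zero for $a\in[1,2]$. ∎

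Below, $T$ is the number of operations, including those that compute $r=r(A)$.

**Proof of part 1.** The computation tree has $2^{O(T)}$ nodes. Each value in it is a quotient of polynomials in $a$ of degree at most $D=2^T$. So there is an interval $I\subseteq[1,2]$ of length $2^{-O(T)}$ on which the computation follows one path and outputs a fixed rational function $r=u/u_0$. Normalize it so that $u_0(a)=\prod_j(a-\zeta_j)/(1+|\zeta_j|)$, and let $\Psi=u^3-a^2u_0^3$.

On $I$ we have $|u_0|\le2^D$, so Lemma 7.1 gives $|\Psi|=O(8^D\epsilon)$ there. Lagrange interpolation at $3D+3$ equally spaced points of $I$ then gives $|\Psi|\le2^{O(TD)}\epsilon$ on the complex disc $|a|\le2$.

Choose a radius in $[1,2]$ at distance at least $1/(4D)$ from every $|\zeta_j|$. On the circle of that radius, $1+|\zeta_j|\le3+|a-\zeta_j|$, so each factor of $u_0$ has modulus at least $1/(13D)$. Hence $|a^2u_0^3|\ge2^{-O(TD)}$ on the circle.

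If $|\Psi|<|a^2u_0^3|$ on the whole circle, then by Rouché's theorem $u^3$ and $a^2u_0^3$ have equally many zeros inside it. This is impossible, as the two counts are $0$ and $2$ modulo $3$. Therefore $\epsilon\ge2^{-O(T2^T)}$, and $T=\Omega(\log\log(1/\epsilon))$.

**Proof of part 2.** Take $a=2$. The input has $O(\log k)$ bits, and each operation multiplies the largest bit size by at most a constant. So the denominator $q$ of $r$ has $2^{O(T)}\log k$ bits. Since $4$ is not a rational cube, $q^{-3}\le|r^3-4|=O(2^{-k})$. Thus $T=\Omega(\log k)$.

**Proof of part 3.** On $X_a$, such an algorithm gives $r$ within a factor $9$ of $a^{2/3}$. We claim that, for all large multiples $a$ of some positive integer $N$, it follows one path and every value it computes is a fixed element of $\mathbb Q(a)$.

We use induction on the operations. Arithmetic preserves the claim, and the outcome of a comparison is eventually constant. For a floor, write its argument as $u(a)+o(1)$, where $u$ is a polynomial and the remainder eventually has constant sign. Replace $N$ by a multiple divisible by the denominators of $u$. Then $u(a)-u(0)$ is an integer, and the floor eventually equals $u(a)-u(0)$ plus a constant. This proves the claim.

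A nonzero rational function grows like an integer power of $a$, so it cannot stay within a constant factor of $a^{2/3}$. ∎

## 8 Conclusions and Open Problems

The dependence on the accuracy of strongly polynomial Forster algorithms is $\Theta(\log\log(1/\epsilon))$. With coarse roots, the region of quadratic convergence around the exact transform can be reached at a cost that depends on $n$ and $d$ only. Two questions remain.

- For $\epsilon=1/\mathrm{poly}(n)$, we make as many balancing steps as [DR24]. How far can the $\tilde O(n^5d^2)$ term be reduced while keeping the optimal dependence on $\epsilon$?
- Does operator scaling admit a bound of the same form? Our proofs use the Laplacian structure of the Jacobian, which is not available there.

## Appendix A: Proof of Fact 2.1

**(a)** We have $p_z(B)=\det P_{B,B}$. So $p_z$ is the determinantal measure of the projection $P$, which satisfies $\Pr[T\subseteq B]=\det P_{T,T}$ for all $T$ [Lyo03]. The covariance of the indicators of $i\ne j$ is thus $-P_{ij}^2$. The variance of the indicator of $i$ is $P_{ii}-P_{ii}^2=\sum_{j\ne i}P_{ij}^2$. The formulas for $\dot p_z$ and $\dot\tau$ follow by differentiating the definition of $p_z$.

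**(b)** Let $N'$ be an independent copy of $N_S$. By Jensen's inequality and integrality,
$$\mathbf E|N_S-\tau(S)|\le\mathbf E|N_S-N'|\le\mathbf E(N_S-N')^2=2v(S).$$

**(c)** Both bounds follow from $(Lh)(S)=\sum_{i\in S,j\notin S}w_{ij}(h_i-h_j)$.

**(d)** The first bound holds because every basis has $d$ elements. For the second, $w_{ij}=\tau_i\tau_j-\Pr[i,j\in B]$, and each of these three probabilities changes by at most $\xi/2$.

**(e)** Let $y_i=z_i\|Ax_i\|_2^2$. Then $\sum_iy_if_A(x_i)f_A(x_i)^\top=AQA^\top$. Since $\tau_i=z_i(Ax_i)^\top(AQA^\top)^{-1}Ax_i$, the ratio $y_i/\tau_i$ lies between the extreme eigenvalues of $AQA^\top$. In the first statement this gives $\|y-c\|_1\le d\xi+\|g\|_1$, and the claim follows by the triangle inequality. In the second statement $y=c$.

**(f)** We have $\|P-P'\|_F^2=2d-2\,\mathrm{tr}(PP')=2\|(I-P')P\|_F^2$. As $(I-P')Y'^\top=0$,
$$\|(I-P')P\|_F=\big\|(I-P')(Y-Y')^\top(YY^\top)^{-1/2}\big\|_F\le\|Y-Y'\|_F .\qquad∎$$
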